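# Limit Laws of the Total Cost in Markov Control Processes with Average Cost Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the laws to which the normalized total cost $(S_n-n\rho_*)/\sqrt n$ of a Markov control process can converge under an *arbitrary* policy, where $\rho_*$ is the optimal average cost. The spaces are Borel, the usual continuity and compactness conditions hold, the model is uniformly $W$-geometrically ergodic, and the squared cost is $O(W)$. Let $v_-$ and $v_+$ be the least and greatest limiting average variances of optimal stationary policies. If $v_+>0$ and some stationary policy is not optimal, we prove that: (i) the limit laws are exactly the solutions of a one-sided Stein inequality involving only $v_-$ and $v_+$; (ii) the same laws, and no others, are limits of logarithmic averages along sample paths; and (iii) each of them is attained, in both senses, by a deterministic average optimal policy. When $v_-=v_+$, they are the laws that dominate $N(0,v_-)$ in the likelihood ratio order.

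**Key words.** Markov control processes, average cost criteria, average variance, limit laws, almost sure central limit theorem, Stein kernel.

**AMS subject classification.** 93E20, 90C40, 60F05, 60F15.

## 1 Introduction

For Markov control processes (MCPs) on Borel spaces, Hernández-Lerma, Vega-Amaya and Carrasco [10, 11] showed that the expected and the sample-path average cost have the same optimal stationary policies, and that one of these minimizes the limiting average variance. They emphasize that this is the variance in the central limit theorem. Their theorem therefore selects the best of the normal laws produced by optimal *stationary* policies. A controller who remembers the cost already paid can produce other laws. We ask *which laws can be produced, and whether the answer is the same in distribution and along sample paths.*

Earlier work gives bounds and particular limits. For *finite* models, variance minimization and asymptotic normality go back to Mandl [13, 14]; see [19] for recent results on stationary policies. Asymptotic bounds covering nonstationary policies were obtained by Mandl and Romera Ayllón [15] and by Altman and Zeitouni [1]. For *martingales* with conditional variances in an interval, Peng's central limit theorem [18] gives the extreme limiting expectation of each test function, and Armstrong and Zeitouni [2] give local asymptotics. In both works the control may depend on the horizon. Chen, Epstein and Zhang [5] obtain a two-piece normal limit by switching between the extreme variances. Gunaratne, McCauley, Nicol and Török [7] obtain non-normal laws from random walks whose step size depends on the rescaled position. To our knowledge, the set of all limit laws has not been identified, even for finite models.

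We identify this set under the hypotheses of [10], provided that some optimal stationary policy has positive variance. It depends only on the minimal variance of [10], on the corresponding maximal variance, and on whether a nonoptimal stationary policy exists. The necessary condition holds for every policy, almost surely, with no tightness or moment condition on the normalized cost. The converse needs only three stationary policies.

The results are stated in §3 and proved in §§4–7. Examples are given in §8.

## 2 Average cost criteria and limit laws

Let $(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov control model [8]. The spaces $\mathbf X$, $\mathbf A$ and the set $\mathbf K=\{(x,a):a\in A(x)\}$ are Borel. We write $\Pi$ for the class of all policies, possibly randomized and history-dependent, and $\mathbf F$ for the deterministic stationary ones. Put $Qu(x,a):=\int u(y)Q(dy|x,a)$. A subscript $f\in\mathbf F$, as in $C_f$ or $Q_f$, means that $a=f(x)$.

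The total cost and its expectation are

$$S_n:=\sum_{t=0}^{n-1}C(x_t,a_t),\qquad J_n(\pi,x):=E_x^\pi S_n .$$

Under the hypotheses of §3, the optimal expected average cost is a constant $\rho_*$, and $\liminf S_n/n\ge\rho_*$ almost surely under every policy [10, Theorem 3.7]. A policy $\pi$ is *expected average cost* (EAC-) *optimal* if $\limsup J_n(\pi,x)/n=\rho_*$ for all $x$. It is *sample-path average cost* (SPAC-) *optimal* if $\limsup S_n/n=\rho_*$ $P_x^\pi$-a.s. for all $x$.

Let $\mathbf F_{eac}$ be the class of EAC-optimal stationary policies. The *limiting average variance* of $f\in\mathbf F$ is $V(f,x):=\limsup n^{-1}\mathrm{Var}_x^f(S_n)$. Define

$$v_-:=\inf_{f\in\mathbf F_{eac}}V(f,x),\qquad v_+:=\sup_{f\in\mathbf F_{eac}}V(f,x).$$

Both numbers are finite and independent of $x$ (Lemma 4.2), and $v_-$ is the constant $\sigma_*^2$ of [10, Theorem 3.8].

We study the *normalized cost*

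$$Y_n:=\frac{S_n-n\rho_*}{\sqrt n}. \tag{1}$$

Its sample-path distribution is the random probability measure $\Lambda_n$ given by

$$\Lambda_n(\phi):=\Big(\sum_{t=1}^n\frac1t\Big)^{-1}\sum_{t=1}^n\frac{\phi(Y_t)}t . \tag{2}$$

The weights are those of the almost sure central limit theorem [4, 20].

**Definition 2.1.** A probability measure $\nu$ on $\mathbb R$ is

(a) the *limit law* of $(\pi,x)$ if $Y_n$ converges in distribution to $\nu$ under $P_x^\pi$;

(b) a *sample-path limit point* of a trajectory if some subsequence of $\{\Lambda_n\}$ converges weakly to $\nu$ on that trajectory.

## 3 Main results

The next two assumptions are in force throughout. They amount to Assumptions 3.1, 3.2, 3.4 and 3.6 of [10]. Given a measurable $W\ge1$, let $B_W$ be the space of measurable functions on $\mathbf X$ with $\|u\|_W:=\sup|u|/W<\infty$.

**Assumption 3.1.** (a) Each $A(x)$ is compact, and $C(x,\cdot)$ is lower semicontinuous (l.s.c.).

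(b) $Qu(x,\cdot)$ is continuous for each bounded measurable $u$ and for $u=W$.

(c) $C^2(x,a)\le rW(x)$ on $\mathbf K$, for some constant $r$.

**Assumption 3.2.** (a) The kernels $Q_f$, $f\in\mathbf F$, are aperiodic and irreducible with respect to a common $\sigma$-finite measure. Each satisfies $Q_fW\le\alpha_fW+b_f\mathbf I_{K_f}$, with $0<\alpha_f<1$, $b_f<\infty$ and $K_f$ petite.

(b) There are $r_0<\infty$ and $\gamma<1$ such that the invariant probability measures $\mu_f$ satisfy

$$|Q_f^tu-\mu_f(u)|\le r_0\gamma^t\|u\|_WW\qquad\forall f\in\mathbf F,\ u\in B_W,\ t\ge0. \tag{3}$$

**Remark 3.3.** ([9, Theorem 3.5], [10, Remark 3.5].) Let $u$ be a measurable function on $\mathbf K$, l.s.c. in $a$, with $|u|/W$ bounded. Then there are a constant $\rho_u$, a function $h_u\in B_W$, and a policy in $\mathbf F$ attaining the minimum in

$$\rho_u+h_u(x)=\min_{a\in A(x)}\,[u(x,a)+Qh_u(x,a)]\qquad\forall x\in\mathbf X. \tag{4}$$

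Moreover, $\rho_u=\min_f\mu_f(u_f)$, and that policy attains this minimum too. For $u=C$ we have $\rho_u=\rho_*$. We then write $h$ for $h_u$ and call the minimizers in (4) *canonical*.

**Definition 3.4.** $\mathcal L$ is the set of probability measures $\nu$ on $\mathbb R$ for which there is a Borel function $s:\mathbb R\to[v_-,v_+]$ such that

$$\int s(y)g'(y)\,\nu(dy)\le\int y\,g(y)\,\nu(dy)\qquad\text{for all }0\le g\in C_c^\infty(\mathbb R). \tag{5}$$

$\mathcal L_0$ is the subset for which $s$ can be chosen to give equality for all $g\in C_c^\infty(\mathbb R)$.

With equality, (5) is Stein's identity [21], and $s$ is called the Stein kernel of $\nu$.

**Theorem 3.5.** For every $\pi\in\Pi$ and $x\in\mathbf X$, $P_x^\pi$-almost surely all sample-path limit points belong to $\mathcal L$. If $v_+>0$ and $\mathbf F_{eac}\ne\mathbf F$, the following are equivalent for a probability measure $\nu$:

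(a) $\nu$ is the limit law of some pair $(\pi,x)$;

(b) for some pair $(\pi,x)$, $\nu$ is a sample-path limit point with positive probability;

(c) $\nu\in\mathcal L$;

(d) there is a deterministic, EAC- and SPAC-optimal policy under which, from every initial state, $Y_n$ converges in distribution to $\nu$ and $\Lambda_n\to\nu$ weakly almost surely.

The second theorem treats policies whose expected loss is negligible on the scale $\sqrt n$. It also covers the case $\mathbf F_{eac}=\mathbf F$.

**Theorem 3.6.** Suppose that $v_+>0$.

(a) $\nu$ is the limit law of some pair with $J_n(\pi,x)-n\rho_*=o(\sqrt n)$ if and only if $\nu\in\mathcal L_0$. In that case, statement (d) of Theorem 3.5 holds with a policy that only switches between two canonical policies.

(b) If $\mathbf F_{eac}=\mathbf F$, the set of all limit laws is $\mathcal L_0$.

When $v_->0$, the function $s$ can be eliminated.

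**Proposition 3.7.** $\mathcal L_0$ consists of the members of $\mathcal L$ with mean zero. If $v_->0$, then:

(a) $\nu\in\mathcal L$ if and only if it has a finite-valued density $p$ such that

$$v_-\,p(y)\le v_+\,p(z)+\int_y^z u\,p(u)\,du\qquad\forall y\le z; \tag{6}$$

(b) $\nu\in\mathcal L_0$ if and only if it has mean zero and a density $p$ such that

$$v_-\,p(y)\le\int_y^\infty u\,p(u)\,du\le v_+\,p(y)\qquad\text{a.e.}; \tag{7}$$

(c) if also $v_-=v_+$, then $\nu\in\mathcal L$ if and only if it has a nondecreasing density with respect to $N(0,v_-)$.

## 4 Preliminary estimates

In this section, $c$ denotes constants depending only on the model, and $c_\varepsilon$ may also depend on $\varepsilon\in(0,1)$. We write $E=E_x^\pi$. All estimates are uniform in $\pi$, $x$ and $\ell\ge1$, so they also apply conditionally on the past. We use the measurable selection theorem [8, Appendix D]: the minimum over $A(x)$ of a Borel function that is l.s.c. in $a$ is Borel, and is attained by a member of $\mathbf F$.

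Apply Assumption 3.2(a) to a policy that maximizes $QW(x,\cdot)$. This gives $QW\le\alpha W+b$ on $\mathbf K$ with $\alpha<1$, and hence

$$EW(x_t)\le cW(x),\qquad \sum_{t=0}^{\ell}EW(x_t)\le c(\ell+W(x)). \tag{8}$$

By Jensen's inequality, $\sqrt W$ also satisfies a drift condition as in Assumption 3.2(a). Thus [16, Theorem 16.0.1] gives, for each $f\in\mathbf F$, constants $c_f$ and $\gamma_f<1$ with

$$|Q_f^tu-\mu_f(u)|\le c_f\gamma_f^t\sqrt W\qquad\text{whenever }|u|\le\sqrt W. \tag{9}$$

For a canonical $f$ we have $h-\mu_f(h)=\sum_tQ_f^t(C_f-\rho_*)$. Hence $h^2\le cW$.

Following Mandl [14], put

$$D:=C+Qh-h-\rho_*\ge0,\qquad \Phi:=Qh^2-(Qh)^2,$$

$$R_n:=\sum_{t<n}D(x_t,a_t),\qquad M_n:=\sum_{t<n}[h(x_{t+1})-Qh(x_t,a_t)].$$

Then $R_n$ is nondecreasing, $M_n$ is a martingale, and

$$U_n:=R_n+M_n=S_n-n\rho_*+h(x_n)-h(x_0). \tag{10}$$

Since $D^2+\Phi\le cW$, (8) gives

$$EM_\ell^2=E\sum_{t<\ell}\Phi(x_t,a_t)\le c(\ell+W(x)),\qquad ER_\ell^2\le c\ell(\ell+W(x)). \tag{11}$$

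For $u\in B_W$, both functions $Q(\|u\|_WW\pm u)$ are l.s.c. in $a$, so $Qu$ is continuous in $a$. In particular, $\Phi$ is continuous and $D$ is l.s.c. in $a$.

**Lemma 4.1.** (a) If $u$ is measurable on $\mathbf K$, upper semicontinuous in $a$, and $|u|\le KW$, then

$$E\sum_{t<\ell}u(x_t,a_t)\le\ell\sup_f\mu_f(u_f)+cKW(x).$$

(b) If $w_k\in B_W$ and $w_k\downarrow0$ pointwise, then $\sup_f\mu_f(w_k)\to0$.

*Proof.* (a) Apply (4) to $-u$. The solution satisfies the Poisson equation of its minimizer. By (3), after subtracting a constant, its $W$-norm is at most $r_0K/(1-\gamma)$. Sum the inequalities given by (4) along the trajectory and use (8).

(b) The operator $Tw:=\max_aQw(\cdot,a)$ maps $B_W$ into itself. By Dini's theorem it preserves pointwise decrease to zero, so $T^Nw_k\downarrow0$ for each $N$. For a fixed state $x$, (3) gives

$$\mu_f(w_k)\le T^Nw_k(x)+r_0\gamma^N\|w_1\|_WW(x).$$

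Let $k\to\infty$ and then $N\to\infty$. ∎

**Lemma 4.2.** The numbers $v_\pm$ are finite and independent of $x$, and there are canonical policies $f_\pm$ with $\mu_{f_\pm}(\Phi_{f_\pm})=v_\pm$. Furthermore,

$$\operatorname{dist}\big(EM_\ell^2/\ell,\ [v_-,v_+]\big)\le\varepsilon+c_\varepsilon\,\frac{ER_\ell+W(x)}\ell. \tag{12}$$

*Proof.* As in [10], restrict the actions to the nonempty compact sets $A^*(x):=\{a:D(x,a)=0\}$. The restricted model satisfies our assumptions. Apply Remark 3.3 to it with the costs $\Phi$ and $-\Phi$. Denote the optimal values provisionally by $v_-$ and $-v_+$, and the minimizers by $f_-$ and $f_+$.

The first equation provides $u\in B_W$ such that $\Psi:=\Phi+Qu-u-v_-$ is nonnegative wherever $D=0$. The negative parts $(\Psi+kD)^-$ are upper semicontinuous in $a$, are bounded by $cW$, and decrease to zero on $\mathbf K$. By Dini's theorem,

$$w_k(x):=\max_{a\in A(x)}(\Psi+kD)^-(x,a)\downarrow0 .$$

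Summing $\Psi\ge-kD-w_k$ and using Lemma 4.1(a), we get

$$EM_\ell^2\ge\ell v_--kER_\ell-\ell\sup_f\mu_f(w_k)-cW(x).$$

Lemma 4.1(b) now gives the lower half of (12). The same argument with $-\Phi$ gives the upper half.

It remains to identify $v_\pm$ with the numbers defined in §2. Let $f\in\mathbf F_{eac}$. Then $\mu_f(D_f)=0$, so by (9) the function $G:=\sum_tQ_f^tD_f$ is $O(\sqrt W)$. The product $D_fG$ lies in $B_W$ and has $\mu_f$-integral zero. Hence (3) gives

$$\sup_nE_x^fR_n^2\le2\sum_tQ_f^t(D_fG)(x)<\infty .$$

By (10), $V(f,x)=\lim E_x^fM_n^2/n=\mu_f(\Phi_f)$. This number lies in $[v_-,v_+]$ by (12), and the endpoints are attained by $f_\pm\in\mathbf F_{eac}$. ∎

For $\psi\in C^3(\mathbb R)$, put $|\psi|_3:=\max_{1\le i\le3}\sup|\psi^{(i)}|$.

**Lemma 4.3.** Let $N\ge\ell$, $\delta:=\ell/N$ and $y\in\mathbb R$, and let $\zeta$ be any square-integrable random variable. Then

$$\Big|E\psi\Big(y+\frac{M_\ell+\zeta}{\sqrt N}\Big)-\psi(y)-\psi'(y)\frac{E\zeta}{\sqrt N}-\psi''(y)\frac{EM_\ell^2}{2N}\Big|
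\le|\psi|_3\,\delta\Big[\varepsilon+c_\varepsilon\Big(\sqrt\delta+\frac{W(x)+E\zeta^2}\ell\Big)\Big].$$

*Proof.* Split $h$ into $h\mathbf I_{\{|h|\le k\}}$ and $h\mathbf I_{\{|h|>k\}}$, and split $M_\ell=M'+M''$ accordingly. Apply Lemma 4.1 to $w_k=h^2\mathbf I_{\{|h|>k\}}$. For a suitable $k=k(\varepsilon)$ it gives $E(M'')^2\le\varepsilon\ell+cW(x)$. The martingale defining $M'$ has increments bounded by $2k$, so $E|M'|^3\le c_\varepsilon\ell^{3/2}$.

The second-order Taylor remainder for an increment $u$ is at most $|\psi|_3\,\omega(u)$, where $\omega(u):=\min(u^2,|u|^3)$. Since $\omega(u+v)\le8(|u|^3+v^2)$,

$$E\,\omega\Big(\frac{M_\ell+\zeta}{\sqrt N}\Big)\le c_\varepsilon\delta^{3/2}+\frac{16}N\big(\varepsilon\ell+cW(x)+E\zeta^2\big).$$

Also, $|E(M_\ell+\zeta)^2-EM_\ell^2|\le\varepsilon EM_\ell^2+(1+1/\varepsilon)E\zeta^2$. Use (11) and rescale $\varepsilon$. ∎

**Blocks.** We divide time into blocks $[n_j,n_{j+1})$, $j\ge1$, taking $n_j=\lfloor j^{3/2}\rfloor$ in §5 and $n_j=j^3$ in §6. Put

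$$\ell_j:=n_{j+1}-n_j,\quad \delta_j:=\frac{\ell_j}{n_{j+1}}\asymp\frac1j,\quad Z_j:=\frac{U_{n_j}}{\sqrt{n_j}},\quad W_j:=W(x_{n_j}).$$

Let $R^j$ and $M^j$ be the increments of $R$ and $M$ over block $j$. Let $E_j$ denote expectation given the history up to $x_{n_j}$. Then

$$Z_{j+1}=\sqrt{1-\delta_j}\,Z_j+\frac{M^j+R^j}{\sqrt{n_{j+1}}}. \tag{13}$$

By (8), (10) and (11), for $n_j\le t<n_{j+1}$,

$$E|Y_t-Z_j|\le\delta_jE|Z_j|+\frac{ER^j+c\sqrt{\ell_j}\,W(x)}{\sqrt{n_j}}. \tag{14}$$

**Lemma 4.4.** Suppose that the right-hand side of (14) is $O(j^{-1/4})$. Let $J=J(n)$ be the largest power of 2 with $n_J\le n$. Then, for each bounded Lipschitz $\phi$,

$$\Lambda_n(\phi)-\frac{\sum_{j<J}\delta_j\phi(Z_j)}{\sum_{j<J}\delta_j}\to0\qquad\text{a.s.}$$

*Proof.* The sum of $1/t$ over block $j$ is $\delta_j+O(j^{-2})$, and its sum over $n_J\le t\le n$ is bounded. By hypothesis, $\sum_j\sum_{n_j\le t<n_{j+1}}|Y_t-Z_j|/t$ has finite expectation. So the numerators of the two averages differ by an almost surely bounded amount, and the denominators differ by a bounded amount. Both denominators tend to infinity. ∎

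## 5 The necessary condition

For $0\le g\in C_c^\infty(\mathbb R)$, define the compactly supported Lipschitz function

$$\Gamma g(y):=\min_{v_-\le v\le v_+}v\,g'(y)-y\,g(y).$$

**Proposition 5.1.** For every $\pi$ and $x$, almost surely $\limsup_n\Lambda_n(\Gamma g)\le0$ for all such $g$.

*Proof.* The functions $g$ supported in a given compact interval form a separable set in the $C^1$ norm. On this set, $g\mapsto\Gamma g$ is continuous into the supremum norm. We may therefore fix $g$ and let the constants depend on it.

Take $n_j=\lfloor j^{3/2}\rfloor$, so that $\ell_j\asymp j^{1/2}$. Let $\psi(y):=\int_{-\infty}^yg$, which is bounded and nondecreasing. We claim that

$$E_j\psi(Z_{j+1})-\psi(Z_j)\ge\tfrac12\delta_j\Gamma g(Z_j)-\delta_j\big(c\varepsilon+c_\varepsilon j^{-1/4}W_j\big). \tag{15}$$

Nonoptimal actions can move the variance outside $[v_-,v_+]$. We must show that the cost of these actions outweighs that effect.

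Write $\ell=\ell_j$, $\delta=\delta_j$ and $y=\sqrt{1-\delta}\,Z_j$, and set

$$\zeta:=\min(R^j,\ell^{1/4}),\qquad q:=\ell^{-1/4}E_j\zeta\in[0,1],\qquad\lambda_j:=\ell^{-3/4}\sqrt{n_{j+1}}\asymp j^{3/8}.$$

Replacing $R^j$ by $\zeta$ in (13) can only decrease $\psi(Z_{j+1})$. Hence Lemma 4.3 gives

$$E_j\psi(Z_{j+1})\ge\psi(y)+\delta\Big[\lambda_jq\,g(y)+\tfrac12g'(y)\frac{E_j(M^j)^2}\ell-c\varepsilon-c_\varepsilon j^{-1/4}W_j\Big].$$

For $K\ge1$ we have $R^j\le K\ell^{3/4}\zeta+(R^j)^2/(K\ell)$, as is seen by separating the cases $R^j\le K\ell$ and $R^j>K\ell$. By (11),

$$E_jR^j/\ell\le Kq+\frac cK\Big(1+\frac{W_j}\ell\Big).$$

Insert this in (12), with $K$ large in terms of $\varepsilon$. We obtain

$$\operatorname{dist}\big(E_j(M^j)^2/\ell,\ [v_-,v_+]\big)\le2\varepsilon+c_\varepsilon(q+W_j/\ell).$$

Since $g\ge0$, we have $(g')^2\le2g\sup|g''|$. The terms containing $q$ therefore contribute at least

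$$q\big[\lambda_jg(y)-c_\varepsilon\sqrt{g(y)}\big]\ge-\frac{c_\varepsilon^2}{4\lambda_j}.$$

Finally, $g$ has compact support and $\sup_j\delta_j<1$. Thus, uniformly in $Z_j$,

$$\psi(y)=\psi(Z_j)-\tfrac12\delta Z_jg(Z_j)+O(\delta^2),\qquad g'(y)=g'(Z_j)+O(\delta).$$

These estimates prove (15).

Now consider the uniformly bounded random variables

$$\xi_i:=\tfrac12\sum_{2^i\le j<2^{i+1}}\delta_j\Gamma g(Z_j)-\psi(Z_{2^{i+1}})+\psi(Z_{2^i}).$$

By (15) and (8), $E_{2^i}\xi_i\le c\varepsilon+c_\varepsilon2^{-i/4}W_{2^i}$, and the last term is almost surely summable in $i$. The strong law for bounded martingale differences gives $\limsup_I I^{-1}\sum_{i<I}\xi_i\le c\varepsilon$. The $\psi$ terms telescope and $\varepsilon$ is arbitrary, so

$$\limsup_{I\to\infty}\frac1I\sum_{j<2^I}\delta_j\Gamma g(Z_j)\le0\qquad\text{a.s.}$$

Under any policy, $ER^j\le c\ell_jW(x)$ and $E|Z_j|\le c\sqrt{n_j}\,W(x)$. Hence Lemma 4.4 applies and completes the proof. ∎

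**Corollary 5.2.** Every limit law belongs to $\mathcal L$. For every $(\pi,x)$, almost surely all sample-path limit points belong to $\mathcal L$.

*Proof.* On the event in Proposition 5.1, every sample-path limit point $\nu$ satisfies $\nu(\Gamma g)\le0$ for all $g$. A limit law satisfies the same inequality, because $\nu(\Gamma g)=\lim E\Lambda_n(\Gamma g)\le0$ by Fatou's lemma.

The set of $s\in L^\infty(\nu)$ with $v_-\le s\le v_+$ is convex and weak* compact. The integral $\int(sg'-yg)\,d\nu$ is affine in each of $s$ and $g$, and weak* continuous in $s$. The minimax theorem [6] yields

$$\min_s\sup_{g\ge0}\int(sg'-yg)\,d\nu=\sup_{g\ge0}\nu(\Gamma g)\le0 .$$

A minimizing $s$ satisfies (5). ∎

## 6 Construction of the policies

In this section $v_+>0$. We make the normalized cost imitate, in logarithmic time, a slowly changing ergodic diffusion. Feedback from the rescaled position appears in [7], and diffusions with a prescribed invariant law are studied in [3].

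A *rule* is a pair of smooth functions $(s,\beta)$ such that $s>0$, $v_-\le s\le v_+$, $\beta\ge0$, and both $s-v_+$ and $\beta$ have compact support. Its *law* is the probability measure with density

$$p(y)\propto\frac1{s(y)}\exp\int_0^y\frac{\beta(u)-u}{s(u)}\,du,\qquad\text{equivalently}\qquad(sp)'+yp=\beta p. \tag{16}$$

Below, $\|\cdot\|$ is the total variation norm.

**Lemma 6.1.** For each $\nu\in\mathcal L$ there are rules $(s_k,\beta_k)$ whose laws satisfy $\nu_k\to\nu$ weakly and $\|\nu_k-\nu_{k-1}\|\to0$. If $\nu\in\mathcal L_0$, one can take all $\beta_k=0$.

*Proof.* Let $Y$ have law $\nu$, and let $s$ be as in (5). Let $\xi\sim N(0,\varepsilon v_+)$ be independent of $Y$, and put $\tilde Y:=\sqrt{1-\varepsilon}\,Y+\xi$. Apply (5) conditionally on $\xi$, and integrate by parts in $\xi$. For $0\le g\in C_c^\infty$, this gives

$$E\big[\big((1-\varepsilon)s(Y)+\varepsilon v_+\big)g'(\tilde Y)\big]\le E[\tilde Yg(\tilde Y)].$$

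The density $\tilde p$ of $\tilde Y$ is smooth and positive. The function

$$\tilde s(y):=E[(1-\varepsilon)s(Y)+\varepsilon v_+\mid\tilde Y=y]$$

is a ratio of Gaussian convolutions. It is therefore smooth, and its values lie in $[\max(v_-,\varepsilon v_+),v_+]$. The inequality above says that $\tilde\beta:=((\tilde s\tilde p)'+y\tilde p)/\tilde p$ is nonnegative. For $\nu\in\mathcal L_0$ it is an equality, and $\tilde\beta=0$. Thus $\tilde p$ has the form (16), but the support conditions may fail.

Take smooth compactly supported cutoffs $0\le\chi_m\uparrow1$. First replace $\tilde\beta$ by $\chi_m\tilde\beta$. As $m\to\infty$, the unnormalized densities in (16) converge pointwise. They are dominated by a multiple of $\tilde p$ on $[0,\infty)$, and by a multiple of $e^{-y^2/(2v_+)}$ on $(-\infty,0]$. Next, with $m$ fixed, replace $\tilde s$ by $\chi_i\tilde s+(1-\chi_i)v_+$ and let $i\to\infty$. Now a multiple of $e^{-y^2/(2v_+)}$ dominates on all of $\mathbb R$. Hence $\tilde p$ is an $L^1$ limit of densities of rules. Letting $\varepsilon\to0$, we find laws of rules that converge weakly to $\nu$.

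The second equation in (16) is linear in $(p,sp,\beta p)$. So the laws of rules form a convex set, as do those with $\beta=0$. Inserting enough convex combinations between consecutive terms gives $\|\nu_k-\nu_{k-1}\|\to0$. ∎

The law $\nu$ of a rule is invariant for the diffusion with generator

$$\mathcal G\psi:=\tfrac12[s\psi''+(\beta-y)\psi']=\frac{(sp\psi')'}{2p}.$$

We need three facts about $\mathcal G$ and its semigroup $P_\tau$. From here on, constants may depend on the rule.

First, the drift and diffusion coefficients have bounded derivatives of all positive orders. Differentiation of the stochastic flow [12, §4.6] gives the first bound below, and two applications of Dynkin's formula give the second:

$$\sup_{\tau\le T}\|P_\tau\phi\|_{C^4}\le c_T\|\phi\|_{C^4},\qquad |P_\delta\phi-\phi-\delta\mathcal G\phi|(y)\le c\delta^2(1+y^2)\|\phi\|_{C^4}\quad(\delta\le1). \tag{17}$$

Second, the diffusion is uniformly elliptic, and $\mathcal G(1+y^2)\le-\frac12(1+y^2)+c$. By [17, Theorem 6.1], for some $\eta>0$,

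$$\|P_\tau(y,\cdot)-\nu\|\le c(1+y^2)e^{-\eta\tau}. \tag{18}$$

Third, for $\phi\in C_c^\infty$, the equation $\mathcal G\psi=\phi-\nu(\phi)$ has the solution

$$\psi(0)=0,\qquad\psi'(y)=\frac2{s(y)p(y)}\int_{-\infty}^y(\phi-\nu(\phi))\,p. \tag{19}$$

Near each of $\pm\infty$, $\psi'$ is a multiple of the Gaussian Mills ratio $e^{y^2/(2v_+)}\int_{|y|}^\infty e^{-u^2/(2v_+)}du$. Hence $|\psi|_3<\infty$.

**Applying a rule on a block.** Take $n_j=j^3$. If $\mathbf F_{eac}\ne\mathbf F$, fix $f_0\in\mathbf F\setminus\mathbf F_{eac}$, and put

$$\Delta:=\mu_{f_0}(D_{f_0})=\mu_{f_0}(C_{f_0})-\rho_*>0.$$

Otherwise we allow only rules with $\beta=0$, and take $m=0$ below. Given $Z_j=z$, let $\theta\in[0,1]$ solve $\theta v_-+(1-\theta)v_+=s(z)$, with $\theta=0$ if $v_-=v_+$. On block $j$, use

1. $f_0$ for the first $m:=\lfloor\beta(z)\ell_j/(2\Delta\sqrt{n_{j+1}})\rfloor$ steps;
2. $f_-$ for the next $\lfloor\theta(\ell_j-m)\rfloor$ steps;
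3. $f_+$ for the remaining steps.

Since $m\le cj^{1/2}$ and $\ell_j\asymp j^2$, this is feasible for all large $j$, whatever the value of $z$.

**Lemma 6.2.** If a rule is applied on block $j$, then

$$|E_j\psi(Z_{j+1})-\psi(Z_j)-\delta_j\mathcal G\psi(Z_j)|\le|\psi|_3\,\delta_j\big[\varepsilon+c_\varepsilon j^{-1/2}(W_j+Z_j^2)\big], \tag{20}$$

$$E_jR^j\le c\sqrt{jW_j},\qquad E_j(M^j+R^j)^2\le c\ell_jW_j,\qquad E_jZ_{j+1}^2\le(1-\delta_j/2)Z_j^2+c\delta_jW_j. \tag{21}$$

*Proof.* Only the first phase contributes to $R^j$. By (9) and (11),

$$E_jR^j=m\Delta+O(\sqrt{W_j}),\qquad E_j(R^j)^2\le cjW_j.$$

In particular,

$$\frac{E_jR^j}{\sqrt{n_{j+1}}}=\delta_j\Big[\tfrac12\beta(Z_j)+O\big(j^{-1/2}\sqrt{W_j}\big)\Big].$$

Use (11) in the first phase, and (3), (8) and Lemma 4.2 in the other two. This gives

$$E_j(M^j)^2=\ell_js(Z_j)+O(m+W_j).$$

Now apply Lemma 4.3 to (13), with $\zeta=R^j$ and $y=\sqrt{1-\delta_j}\,Z_j$. Expanding $\psi,\psi',\psi''$ about $Z_j$ produces the term $-\frac12\delta_jZ_j\psi'(Z_j)$ and an error $O(|\psi|_3\delta_j^2(1+Z_j^2))$. This proves (20).

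The first two bounds in (21) follow from the same estimates. For the third, square (13) and bound the cross term by

$$c\delta_j|Z_j|\sqrt{W_j}\le\tfrac12\delta_j(Z_j^2+c^2W_j).\qquad∎$$

**Proposition 6.3.** Statement (d) of Theorem 3.5 holds if $\nu\in\mathcal L$ and $\mathbf F_{eac}\neq\mathbf F$. It also holds if $\nu\in\mathcal L_0$, with a policy that uses only $f_-$ and $f_+$.

*Proof.* Take the rules of Lemma 6.1, with semigroups $P_\tau^k$. We shall choose integers $j_1<j_2<\cdots$. The policy uses $f_+$ before time $n_{j_1}$. It applies rule $k$ on the blocks $j_k\le j<j_{k+1}$, which we call *stage $k$*.

Each condition imposed on $j_k$ will be a lower bound depending only on $k$, the sequence of rules, and $j_{k-1}$. All the conditions can therefore be met recursively, independently of the initial state. The first condition is that rule $k$ be feasible for $j\ge j_k$.

By (8), (11) and (21), there are constants $1\le b_1\le b_2\le\cdots$, not depending on the $j_k$, such that

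$$EZ_j^2\le b_kW(x)\qquad\text{for }j\le j_{k+1}. \tag{22}$$

Fix $\phi_1,\phi_2,\ldots\in C_c^\infty$, bounded by 1, whose span is dense in $C_0(\mathbb R)$. It suffices to test convergence to $\nu$ on these functions.

*Step 1: $Z_j$ converges in distribution to $\nu$.* By (18), choose $T_k\ge1$ such that

$$\|P_\tau^k(y,\cdot)-\nu_k\|\le\frac{1+y^2/b_k}k\qquad\text{for }\tau\ge T_k.$$

Let $K_k$ bound the $C^4$ norms of $P^{k+1}_\tau\phi_i$ for $i\le k$ and $0\le\tau\le T_{k+1}$. Write $\tau(l,j):=\delta_l+\cdots+\delta_{j-1}$, and require $\tau(j_k,j_{k+1})\ge T_k$.

Suppose that $j_k\le l\le j\le j_{k+1}$, $\tau(l,j)\le T_k+1$ and $\|\phi\|_{C^4}\le K_k$. If $j_k$ is large enough, then

$$|E\phi(Z_j)-EP^k_{\tau(l,j)}\phi(Z_l)|\le W(x)/k. \tag{23}$$

To see this, telescope $EP^k_{\tau(u,j)}\phi(Z_u)$ over $l\le u\le j$. By (17), (20) and (22), the total error is at most $c_k(\varepsilon+c_{k,\varepsilon}j_k^{-1/2})W(x)$, with constants independent of the switching times. Choose $\varepsilon$ first and then $j_k$.

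Now let $j_k\le j\le j_{k+1}$. If $\tau(j_k,j)\ge T_k$, choose $l\ge j_k$ with $T_k\le\tau(l,j)\le T_k+1$. Then (22), (23) and the choice of $T_k$ give

$$|E\phi(Z_j)-\nu_k(\phi)|\le3W(x)/k\qquad\text{if }|\phi|\le1,\ \|\phi\|_{C^4}\le K_k. \tag{24}$$

If instead $\tau:=\tau(j_k,j)<T_k$, let $i<k$ and use (23) with $l=j_k$. Then apply (24), at the end of stage $k-1$, to $P_\tau^k\phi_i$. Since $\nu_k$ is invariant for $P^k_\tau$,

$$|E\phi_i(Z_j)-\nu_k(\phi_i)|\le\frac{4W(x)}{k-1}+\|\nu_k-\nu_{k-1}\|.$$

Together, the two cases show that $E\phi_i(Z_j)\to\nu(\phi_i)$ for each $i$.

*Step 2: logarithmic averages of $Z_j$.* Fix $i$. For $k\ge i$, let $\psi_k$ be the function (19) for rule $k$ and $\phi_i$. Use (20) with $\varepsilon$ so small that $\varepsilon|\psi_k|_3\le1/k$. For $j$ in stage $k$, we obtain

$$\delta_j[\phi_i(Z_j)-\nu_k(\phi_i)]=\psi_k(Z_{j+1})-\psi_k(Z_j)-d_j+e_j, \tag{25}$$

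where $d_j:=\psi_k(Z_{j+1})-E_j\psi_k(Z_{j+1})$ and $|e_j|\le\delta_j/k+e_j'$ with $e_j'\ge0$. By (20)–(22), there is a constant $\kappa_k\ge b_k$ such that, throughout stage $k$,

$$Ee'_j\le\kappa_kj^{-3/2}W(x),\qquad Ed_j^2\le\kappa_kj^{-1}W(x),\qquad ER^j\le\kappa_kj^{1/2}W(x),$$

and $E\psi_k^2(Z_j)\le\kappa_kW(x)$ for $j_k\le j\le j_{k+1}$. It can be chosen to serve for all $i\le k$, independently of the switching times.

Our last requirement is $\log j_k\ge4^k\kappa_k^2$. Thus $\kappa_k\le2^{-k}\sqrt{\log j}$ for $j\ge j_k$.

Sum (25) over $j_i\le j<J$, where $J=2^I$. Each contribution on the right is almost surely $o(\log J)$:

- The sum of the $e_j$ is $o(\log J)$, because $\sum_jEe'_j<\infty$ and $k\to\infty$.
- We have $\sum_jEd_j^2/\log^2j<\infty$. The martingale convergence theorem and Kronecker's lemma handle the $d_j$.
- The $\psi_k$ terms telescope within each stage. The series $\sum_k(|\psi_k(Z_{j_k})|+|\psi_k(Z_{j_{k+1}})|)/\log j_k$ has finite expectation, so Kronecker's lemma handles the endpoints of the stages.
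- The remaining term $\psi_k(Z_{2^I})$ has second moment $O(\sqrt I)$. It is $o(I)$ by the Borel–Cantelli lemma.

Since $\nu_k(\phi_i)\to\nu(\phi_i)$, it follows that

$$\frac{\sum_{j<2^I}\delta_j\phi_i(Z_j)}{\sum_{j<2^I}\delta_j}\to\nu(\phi_i)\qquad\text{a.s.}$$

*Step 3: conclusion.* The bounds in Step 2 make the right-hand side of (14) of order $j^{-1/2}$. Step 1 therefore shows that $Y_n$ converges in distribution to $\nu$. Step 2 and Lemma 4.4 show that $\Lambda_n\to\nu$ almost surely.

Also, $\sum_jER^j/n_j<\infty$, so $R_n/n\to0$ almost surely and in mean. The same is true of $M_n/n$ and $h(x_n)/n$, because $h(x_n)$ and the increments of $M_n$ are bounded in $L^2$. By (10), the policy is EAC- and SPAC-optimal. If $\nu\in\mathcal L_0$, all $\beta_k$ vanish and $f_0$ is never used. ∎

## 7 Proofs of the main results

*Proof of Theorem 3.5.* Corollary 5.2 gives the first assertion, and shows that each of (a) and (b) implies (c). Proposition 6.3 shows that (c) implies (d). Clearly (d) implies (a) and (b). ∎

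*Proof of Proposition 3.7.* Let $\nu\in\mathcal L$. In (5), take $0\le g\le1$ supported in $(-\infty,0]$, equal to 1 on $[-m,-1]$, with $|g'|\le2$. Letting $m\to\infty$ shows that $\int y^-d\nu<\infty$. By cutting off, (5) then extends to all smooth $g\ge0$ with $g$ and $g'$ bounded; its right-hand side may be $+\infty$.

The choice $g=1$ shows that the mean is nonnegative. If the mean is zero, the choices $\sup|g|\pm g$ give equality in (5), so $\nu\in\mathcal L_0$. Conversely, $\mathcal L_0$ is invariant under $y\mapsto-y$, so its members have mean zero.

Now let $v_->0$. In the sense of distributions, (5) reads $(s\nu)'+y\nu\ge0$.

(a) Let $H$ be a right-continuous primitive of $y\nu$. Then (5) says that $s\nu=(G-H)\,dy$ for some nondecreasing $G$, which we may take right-continuous. In that case $p:=(G-H)/s\ge0$ is a density of $\nu$. For $y\le z$,

$$v_-p(y)+H(y)\le G(y)\le G(z)\le v_+p(z)+H(z),$$

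which is (6). Conversely, given (6), the function $G(z):=\sup_{y\le z}[v_-p(y)+H(y)]$ is nondecreasing and satisfies $v_-p\le G-H\le v_+p$. Take $s=(G-H)/p$ where $p>0$.

(b) For a centered $\nu$, the equation $(s\nu)'+y\nu=0$ says that $s\nu$ has density $\int_{(y,\infty)}u\,\nu(du)$ plus a constant. The constant is zero because $s\nu$ is a finite measure. Such an $s$ exists with values in $[v_-,v_+]$ exactly when (7) holds.

(c) Let $\varphi$ be the density of $N(0,v_-)$. Then $v_-\nu'+y\nu=v_-\varphi\,(\nu/\varphi)'$, and the assertion follows. ∎

*Proof of Theorem 3.6.* (a) If $J_n(\pi,x)-n\rho_*=o(\sqrt n)$, then (10) gives $ER_n=o(\sqrt n)$. Hence $Y_n-M_n/\sqrt n\to0$ in $L^1$. The variables $M_n/\sqrt n$ are centered and bounded in $L^2$, so a limit law has mean zero. It belongs to $\mathcal L_0$ by Corollary 5.2 and Proposition 3.7.

Conversely, for $\nu\in\mathcal L_0$ the policy of Proposition 6.3 has $R_n=0$. Thus $J_n(\pi,x)-n\rho_*$ is bounded in $n$.

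(b) Here $\mu_f(D_f)=0$ for all $f\in\mathbf F$. The functions

$$D_k(x,a):=\min_{a'\in A(x)}[D(x,a')+k\operatorname{dist}(a,a')]$$

are Borel and continuous in $a$, and $0\le D_k\uparrow D$. Lemma 4.1(a) and monotone convergence give $ER_n\le cW(x)$ for every policy. So every policy satisfies the condition in (a). ∎

## 8 Additional comments

**Remark 8.1.** Let $v_-=v_+=1$ and $\mathbf F_{eac}\neq\mathbf F$, and let $\xi,\xi'$ be independent standard normal variables. By Proposition 3.7(c), the laws of $|\xi|$ and $\max(\xi,\xi')$ are limit laws.

If $\mathcal E$ is a standard exponential variable, the law of $b+\mathcal E$ is a limit law if and only if $b\ge1$. Yet $\mathcal E$ itself is stochastically larger than $\xi$, since $P(\xi>y)\le\frac12e^{-y^2/2}\le e^{-y}$ for $y\ge0$. Thus stochastic domination of the normal law does not suffice for attainability. The stronger constraint comes from requiring one policy to serve at all large times. It is a stationarity condition in logarithmic time, of the type used in the linear programming approach to ergodic control [22].

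**Remark 8.2.** The minimal variance $\sigma_*^2=v_-$ of [10] has a sample-path optimality property against *all* policies. With $\xi$ standard normal, every $\nu\in\mathcal L$ satisfies

$$\int(y-b)^+\,\nu(dy)\ge E(\sigma_*\xi-b)^+\qquad\forall b\in\mathbb R. \tag{26}$$

Indeed, let $u$ be smooth, convex and nondecreasing, with $u'$ and $u''$ bounded. The function

$$g(y):=\int_0^1Eu'\big(ty+\sqrt{1-t^2}\,\sigma_*\xi\big)\,dt$$

solves Stein's equation $yg-v_-g'=u-Eu(\sigma_*\xi)$. Both $g$ and $g'$ are bounded and nonnegative. By the extension of (5) in §7,

$$\nu(u)-Eu(\sigma_*\xi)\ge\int(s-v_-)g'\,d\nu\ge0.$$

Approximating $(y-b)^+$ uniformly gives (26). Hence, under any policy, almost surely every sample-path limit point dominates $N(0,\sigma_*^2)$ in the increasing convex order.

**Remark 8.3.** Every pair $0<v_-\le v_+<\infty$ occurs. Take $\mathbf X=\mathbb R$, $C(x,a)=x$ and $W(x)=1+x^2$. Let three actions draw the next state from $N(0,v_-)$, $N(0,v_+)$ and $N(1,1)$. These laws have a common minorant and $QW$ is bounded, so Assumptions 3.1 and 3.2 hold. Here $\rho_*=0$ and $h(x)=x$, while $D$ and $\Phi$ are the mean and variance of the selected law. The two-piece normal law of [5] is the member of $\mathcal L_0$ with $s=v_-$ on $(0,\infty)$ and $s=v_+$ elsewhere.

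The sufficiency statements exclude the degenerate case $v_+=0$. We have also not classified the distributional limits of $Y_n$ along subsequences, or the limits under normalizations other than (1).
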